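# The Maximal Quantum Computational Speedup for Sensing Periodic Fields Is Cubic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the largest speedup that a quantum computer can give to a qubit sensing a periodic field. First, we show that every protocol of duration $T$, whatever its quantum memory and its task, can be simulated by a single qubit driven by $\pi$-pulses in time $O(\min\{T^3,NT\})$. Here $N$ is the number of frequencies, and time is measured in units of the inverse signal strength. Superpolynomial advantage is therefore impossible at any bandwidth. Second, we show that this bound is attained by a task with a one-bit answer. A sensor with polylogarithmically many memory qubits solves the task in time $T$, while every adaptive single-qubit protocol, with arbitrary noncommuting control, needs time $\widetilde\Omega(\min\{T^3,NT\})$. This raises the largest known noiseless speedup in this setting from a factor $\sqrt N$ to the optimal factor $N$. We also find the tight cost of simulation with a depolarizing qubit, which is quartic at constant noise rate.

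## I. Introduction

A qubit that senses a time-dependent field can be steered by a classical pulse generator or by a quantum computer. Recent work shows that the choice matters. Allen et al. [1] converted an oscillating field into an oracle for Grover search. Kannan, Venkatesh and Cotler [2] and Liu et al. [3] showed that a sensor with a processor learns $N$ spectral amplitudes to precision $\epsilon$ in time $\widetilde O(\sqrt N/\epsilon)$, whereas a bare qubit needs time $\Omega(N/\epsilon)$ at high precision. For detecting a tone among known frequencies, on the other hand, a bare qubit is already optimal [3, 4].

These results treat one task at a time, and they leave open how large the advantage can be. Ref. [1] asks whether the much larger speedups of query complexity carry over to sensing. Exponential separations are known for streams of fresh random data [3, 5] and for signals accessed through channel queries [6]. For a fixed signal, the setting of Ref. [2], the best noiseless separation is a factor $\sqrt N$. As a relation between running times, it is at most $T$ versus $T^{3/2}$. We know of no earlier bandwidth-independent limit that applies to all tasks.

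We settle this question for periodic signals. The largest possible ratio between the conventional and the quantum computational sensing time $T$ is
$$
\widetilde\Theta\big(\min\{T^2,N\}\big).
$$
The upper bound covers estimation, search, sampling and promise problems alike. This distinguishes sensing from query complexity, where a promise allows exponential speedups. The lower bound shows that the speedup of quantum computational spectroscopy [2] is only the square root of what is possible.

## II. Sensing models

We use the formulation of Ref. [2] on the harmonic grid $\omega_j=2\pi j$, $1\le j\le N$. The signal is $B_A(t)=A^Tf(t)$, where $f(t)\in\mathbb R^{2N}$ lists the functions $\cos\omega_jt$ and $\sin\omega_jt$, and $\|A\|\le1$. It has period one, and $\int_0^1ff^T\,dt=\mathbb 1/2$. One sensor qubit couples to it through
$$
H_A(t)=\tfrac12B_A(t)Z+H_c(t).
$$

A *quantum computational* protocol attaches a memory of any finite dimension, with arbitrary control, measurements and feedback.

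A *conventional* protocol is an adaptive sequence of shots. Each shot prepares a fresh qubit, evolves it over an interval under arbitrary single-qubit control, and measures it. We allow this qubit to depolarize at a rate $\gamma\in[0,1]$, so a shot of duration $\tau$ ends in the maximally mixed state with probability $1-e^{-\gamma\tau}$. The numbers of shots and of measurement outcomes are finite but unrestricted.

*Wall-clock time* includes waiting, while *interrogation time* counts only the shots. All time bounds are worst-case. As in Refs. [1–3], gates and classical computation are instantaneous. We take $T$ to be an integer, write $\|\cdot\|$ for the Euclidean norm, and use $c,C$ for positive numerical constants.

## III. Simulating a processor with pulse sequences

**Theorem 1 (Universal simulation).** *Fix a quantum computational protocol with wall-clock time $T$, and let $0<\eta\le1$ and $0\le\gamma\le1$. There is a conventional protocol, controlled by $\pi$-pulses alone, whose output distribution is within total variation distance $\eta$ of the original for every $\|A\|\le1$. Its wall-clock time is*
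$$
O\!\left(\min\Big\{\frac{T^2}{\eta^2},\,N\Big\}\Big(\frac T\eta+\gamma\frac{T^2}{\eta^2}\Big)\right).
$$

When $N\gg T^2$, there is no time to learn the signal. The simulator instead finds a surrogate $\widehat A$ that this particular processor cannot distinguish from $A$.

It computes the trajectory that the processor would follow under its current guess. It then draws a random hyperplane in the processor's Hilbert space, and flips the physical qubit whenever a vector attached to the trajectory crosses the hyperplane. If the guess predicts the wrong final state, the resulting pulse sequence reveals a discrepancy of order $1/T$. Correcting the discrepancy lowers $\|A-\widehat A\|^2$ by about $1/T^2$. Thus $O(T^2)$ corrections suffice, and each takes time $O(T)$ at the Heisenberg limit.

The pulse design adapts random hyperplane rounding [7]. The correction is the least-mean-squares rule [8], used in the spirit of the weak regularity lemma [9]. The proof is in Appendix A.

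It is essential that $T$ is a wall-clock time. Matched filtering with a memory can have an $N$-independent interrogation time that no conventional protocol matches [2].

## IV. A cubic speedup for one bit

A *decision task* consists of two disjoint sets of signals. The protocol must say which set contains $A$.

**Theorem 2 (Optimal separation).** *There is a constant $C$ such that, for all $N\ge1$ and $T\ge C$, some decision task has both of the following properties.*

1. *A noiseless quantum computational protocol with at most $(\log T)^C$ memory qubits solves it with error at most $1/20$ in wall-clock time $T$.*
2. *For every $0\le\gamma\le1$, any conventional protocol with error at most $1/3$ needs interrogation time at least*
$$
\frac{\min\{T^2,N\}\,(T+\gamma T^2)}{(\log T)^C}.
$$

The two theorems match in $T$, $N$ and $\gamma$. At $\gamma=0$ and $N=T^2$, the separation is $\sqrt N$ versus $\widetilde\Theta(N^{3/2})$.

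The signal encodes a string in the signs of its tones. The processor reads one sign in superposition in time $O(\sqrt N)$, as in Ref. [1]. It uses polylogarithmically many reads to solve a variant of the Forrelation and Rorrelation problems [10–12].

The difficulty lies in the lower bound. A one-bit answer does not by itself force a protocol to learn much about the signal. Classical query bounds do not apply either, because a single qubit can process many tones nonlinearly within one shot, as pooled spectroscopy shows [2].

We use two other properties of a conventional protocol of duration $T_c$. Its record contains only $\widetilde O(T_c^{2/3})$ bits about the signal, and each of its likelihood functions has a description of polynomial length. We encode the problem with a random codebook that is too large for such descriptions. The record is then no more useful than a direct look at $\widetilde O(T_c^{2/3})$ symbols of the problem, and we show that so few symbols are nearly uniform under both answers. This argument combines blockwise density from communication complexity [13] with a union bound over sources of low complexity [14]. The proof is in Appendix B.

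## V. Outlook

A quantum computer can shorten the sensing of a fixed periodic field by a cubic power and no more. Exponential advantages in this model must rely on something else, such as a signal that never repeats.

Both theorems concern sensing time only. The simulator may need exponential classical computation. The hard task is artificial and nonexplicit, and its codebook has quasipolynomial size. It would be valuable to find a natural spectroscopic task with a cubic speedup.

Two further cases remain open. One is that of incommensurate frequencies, for which a filter cannot simply be repeated. The other is that in which *both* sensors suffer constant noise. There the maximal exponent is at least two by Ref. [2] and at most four by Theorem 1.

## Appendix A: Universal simulation

### 1. Algorithmic toolbox

A modulation $y:[0,1]\to[-1,1]$ has *response* $v=\int_0^1yf\,dt$. Bessel's inequality gives $\|v\|^2\le1/2$. By pulse-width modulation, a finite sequence of $\pi$-pulses realizes $v$ to any desired accuracy within one period [2]. We always make this error negligible.

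The first tool is standard multiscale phase estimation [15], with a random offset to control the bias [16].

**Lemma 1 (Reading one filter).** *For any response $v$ and $0<\sigma\le1$, a $\pi$-pulse protocol of duration $O(1/\sigma+\gamma/\sigma^2)$ returns $\widehat\phi$ with*
$$
\mathbb E(\widehat\phi-v^TA)^2\le\sigma^2,\qquad|\mathbb E\widehat\phi-v^TA|\le\sigma^2 .
$$

*Proof.* Write $\phi=v^TA$. Let $J\ge0$ be the largest integer with $2^J\le\min\{1/\sigma,1/\gamma\}$, and set $R=\lceil C4^{-J}\sigma^{-2}\rceil$ with $C$ large. At stage $j=0,\dots,J$, repeat the modulation for $2^j$ periods, and take $R(J-j+1)$ shots in each of the $X$ and $Y$ bases. The total time is $O(R2^J)=O(1/\sigma+\gamma/\sigma^2)$.

The contrast is at least $1/e$. Call stage $j$ bad if its measured angle differs from $2^j\phi$ by more than $1/2$ modulo $2\pi$. By Hoeffding's inequality, this has probability at most $8^{-(J-j)}/R$, and the last angle has mean squared error $O(1/R)$.

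At each stage, choose the phase that is consistent with the measured angle and closest to the previous estimate. This moves the estimate by at most $\pi2^{-j}$. If the first bad stage is $j$, the final error on the circle is therefore $O(2^{-j})$. If no stage is bad, it is $2^{-J}$ times the last angular error. The mean squared error on the circle is thus $O(4^{-J}/R)=O(\sigma^2/C)$.

Now apply this procedure to $s\phi+\theta$, with a random sign $s$ and a uniform angle $\theta$. This only requires reversing the modulation and rotating the readout axes. Subtract $\theta$, multiply by $s$, and return the representative in $[-\pi,\pi)$.

Modulo $2\pi$, the phase $s\phi+\theta$ is independent of $s$, so the error on the circle is symmetric. Since $|\phi|<1$, it equals $\widehat\phi-\phi$ unless its magnitude exceeds $2$. That event has probability $O(\sigma^2/C)$, and both bounds follow. ∎

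Next, fix the quantum computational protocol. Purify it and defer its measurements. In the interaction picture of its controls, the state obeys
$$
\dot\psi_A(t)=-\tfrac i2B_A(t)\,O(t)\,\psi_A(t),
$$
where $O(t)$ is a known Hermitian unitary and $\psi_A(0)$ does not depend on $A$. This equation makes sense for every $A\in\mathbb R^{2N}$. The output is a fixed measurement of $\psi_A(T)$.

For $A\in\mathbb R^{2N}$, define a random modulation from three independent choices:

- a uniform period $p\in\{0,\dots,T-1\}$;
- a cutoff $s$ that equals $1$ with probability $1/2$ and is otherwise uniform on $[0,1]$;
- a standard Gaussian vector $G$ in the Hilbert space, regarded as a real vector space.

Set
$$
y(t)=\mathbf 1_{t\le s}\ \operatorname{sgn}\operatorname{Re}\big\langle G,\,O(p+t)\psi_A(p+t)\big\rangle ,
$$
and let $\mathcal D_A$ be the distribution of its response.

**Lemma 2 (Hyperplane filters).** *For all $A,A'\in\mathbb R^{2N}$,*
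$$
\|\psi_{A'}(T)-\psi_A(T)\|\le2T\max\{1,\|A'\|\}\,\Big(\mathbb E_{v\sim\mathcal D_A}\big(v^T(A'-A)\big)^2\Big)^{1/2}.
$$

*Proof.* Put $e=B_{A'}-B_A$ and $\chi(t)=O(t)\psi_A(t)$, a unit vector. If $U_{A'}$ is the propagator for $A'$, Duhamel's formula gives
$$
\psi_{A'}(T)-\psi_A(T)=-\frac i2\int_0^TU_{A'}(T,t)\,e(t)\chi(t)\,dt .
$$
Let $w_p(s)=\int_0^se(t)\chi(p+t)\,dt$. On period $p$, use the periodicity of $e$ and integrate by parts. Since $\|\partial_tU_{A'}(T,t)\|_{\rm op}=|B_{A'}(t)|/2$, the integral over this period has norm at most
$$
\|w_p(1)\|+\frac12\int_0^1|B_{A'}(s)|\,\|w_p(s)\|\,ds\le2\max\{1,\|A'\|\}\big(\mathbb E_s\|w_p(s)\|^2\big)^{1/2}.
$$
The inequality uses Cauchy–Schwarz and $\int_0^1B_{A'}^2=\|A'\|^2/2$. Summing over periods yields
$$
\|\psi_{A'}(T)-\psi_A(T)\|\le T\max\{1,\|A'\|\}\big(\mathbb E_{p,s}\|w_p(s)\|^2\big)^{1/2}.\tag{A1}
$$

Fix $p,s$ with $w=w_p(s)\ne0$, and let $\zeta=\operatorname{Re}\langle G,w\rangle/\|w\|$, a standard Gaussian. For any unit vector $\chi$,
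$$
\mathbb E\big[\zeta\operatorname{sgn}\operatorname{Re}\langle G,\chi\rangle\big]=\sqrt{2/\pi}\ \operatorname{Re}\langle w,\chi\rangle/\|w\| .
$$
Integrating against $e$ gives $\mathbb E_G[\zeta\,v^T(A'-A)]=\sqrt{2/\pi}\,\|w\|$. By Cauchy–Schwarz, $\|w\|^2\le\frac\pi2\mathbb E_G(v^T(A'-A))^2$. Substituting into (A1) proves the lemma. ∎

### 2. The simulation algorithm

Set $\sigma=\eta/(8T)$ and $S=\lceil\sigma^{-2}\rceil$.

> **Algorithm 1 (Surrogate signal).** Start from $\widehat A_0=0$. For $l=0,\dots,S-1$:
>
> 1. Sample $v\sim\mathcal D_{\widehat A_l}$ by classical computation.
> 2. Obtain an estimate $\widehat\phi$ of $v^TA$ from Lemma 1.
> 3. Let $\widehat A_{l+1}$ be the projection of $\widehat A_l+(\widehat\phi-v^T\widehat A_l)\,v$ onto the unit ball.
>
> Return $\widehat A=\widehat A_l$ for a uniformly random $l<S$.

*Proof of Theorem 1.* It suffices to produce $\widehat A$ with $\mathbb E\|\psi_A(T)-\psi_{\widehat A}(T)\|\le\eta$. The simulator then classically samples the measurement of $\psi_{\widehat A}(T)$.

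If $N>T^2/\eta^2$, run Algorithm 1. In round $l$, write $d_l=v^T(A-\widehat A_l)$ and $\zeta_l=\widehat\phi-v^TA$. Projection does not increase the distance to $A$, and $\|v\|\le1$, so
$$
\|A-\widehat A_{l+1}\|^2\le\|A-\widehat A_l\|^2-2(d_l+\zeta_l)d_l+(d_l+\zeta_l)^2=\|A-\widehat A_l\|^2-d_l^2+\zeta_l^2 .
$$
Summing over $l$ gives $S^{-1}\sum_l\mathbb Ed_l^2\le S^{-1}+\sigma^2\le2\sigma^2$. Apply Lemma 2 with filters drawn at $\widehat A_l$ and with the true signal as $A'$. By Jensen's inequality, the expected distance is at most $2\sqrt2\,T\sigma\le\eta$.

If $N\le T^2/\eta^2$, estimate each coordinate independently by Lemma 1. The modulation $f_\mu$ has response $e_\mu/2$, so each coordinate has mean squared error at most $4\sigma^2$ and bias at most $2\sigma^2$. Since $N\sigma^2\le1/64$, we have $\mathbb E\|\widehat A-A\|^2\le1/8$, and hence $\mathbb E\max\{1,\|\widehat A\|\}^2\le2$. Every fixed response $v$ satisfies
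$$
\mathbb E\big(v^T(\widehat A-A)\big)^2\le\|v\|^2(4\sigma^2+8N\sigma^4)\le3\sigma^2 .
$$
Apply Lemma 2 with filters drawn at $A$ and with $A'=\widehat A$. By Cauchy–Schwarz, the expected distance is at most $2\sqrt6\,T\sigma\le\eta$.

In both cases Lemma 1 is used $O(\min\{T^2/\eta^2,N\})$ times, which gives the stated time. ∎

## Appendix B: Lower bound

We first construct a problem whose two answers look alike on any small set of symbols. We then bound what a conventional record can contain, and connect the two facts with a random codebook.

### 1. A chain of permutations

Let $\Sigma$ be the group of $b\times b$ permutation matrices, and let $L=(k+1)n$. A string $z\in\Sigma^L$ specifies block-diagonal matrices $R_0,\dots,R_k$ on $\mathbb R^{nb}$, each with $n$ blocks.

Write $X^\uparrow$ for a vector $X$ with each block sorted. Let $\bar X\in\mathbb R^b$ be the mean of a sorted standard Gaussian vector, and let $u$ be the unit vector proportional to $(\bar X,\dots,\bar X)$. For an orthogonal matrix $U$, define
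$$
\Phi(z)=u^TR_k\,U\,R_{k-1}\cdots R_1\,U\,R_0\,u .
$$
This is Tal's Rorrelation [11] with signs replaced by permutations. The replacement prevents the correlation from decaying with $k$.

**Lemma 3 (Local uniformity).** *There is a constant $C_0$ with the following property. Let $k\ge2$ be even, $b\ge C_0k^4$, $n\ge400$ and $2^k\ge C_0nb\log b$. Put $d=\lfloor n/400\rfloor$. Then there are an orthogonal matrix $U$ and a distribution $\mu$ on $\Sigma^L$ such that:*

*(a) under $\mu$, $\Phi\ge0.99$ with probability at least $0.99$;*

*(b) under the uniform distribution, $|\Phi|\le0.1$ with probability at least $0.995$;*

*(c) $\mu(z_I=\beta)\ge0.99\,|\Sigma|^{-|I|}$ for every set $I$ of at most $d$ positions and every $\beta\in\Sigma^I$.*

We use Nelson's hypercontractive inequality [17] in the following form. If $X$ and $Y$ are jointly Gaussian vectors, each standard, with $\|\mathbb E\,YX^T\|_{\rm op}\le1/2$, then for all $s>0$,
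$$
\big\|\mathbb E[F(X)\mid Y]\big\|_{L^{1+4s}}\le\|F(X)\|_{L^{1+s}} .\tag{B1}
$$

*Proof.* We choose $U$ so that every submatrix with at most $d$ row blocks and $d$ column blocks has norm at most $1/2$. For Haar-random $U$ and fixed unit vectors $p,p'$, we have $\Pr(|p^TUp'|>1/4)\le2e^{-nb/32}$. It suffices to check $1/4$-nets on all pairs of supports. These contain at most $4^n9^{2db}$ pairs of vectors, so a union bound gives such a $U$.

Let $X_1,\dots,X_k$ be independent standard Gaussian vectors in $\mathbb R^{nb}$, and let $Y_j=UX_j$. Define the block permutation $\Pi(X)$ by $X=\Pi(X)X^\uparrow$. Let $\mu$ be the law of
$$
R_0=\Pi(X_1),\qquad R_j=\Pi(X_{j+1})\Pi(Y_j)^{-1}\ \ (0<j<k),\qquad R_k=\Pi(Y_k)^{-1}.
$$

(a) Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^b$. Applying $(\alpha-\alpha')^2\le4\big|\int_{\alpha'}^\alpha|t|\,dt\big|$ to their sorted entries gives
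$$
\mathbb E\|X^\uparrow-X'^\uparrow\|^2\le4\int|t|\ \mathbb E\big|\#\{i:X_i\le t\}-\#\{i:X'_i\le t\}\big|\,dt\le C\sqrt b .
$$
The last step uses the binomial variance and the Gaussian tail. Hence $\mathbb E\|X^\uparrow-\bar X\|^2\le C\sqrt b$ and $\|\bar X\|^2\ge b/2$.

The orthogonal matrix $V_j=\Pi(Y_j)^{-1}U\,\Pi(X_j)$ maps $X_j^\uparrow$ to $Y_j^\uparrow$. Both vectors are close to $(\bar X,\dots,\bar X)$ by the preceding bound, so $\mathbb E\|V_ju-u\|\le Cb^{-1/4}$. Since $\Phi=u^TV_k\cdots V_1u$, we obtain $\mathbb E(1-\Phi)\le Ckb^{-1/4}\le10^{-4}$. Markov's inequality gives (a).

(b) For uniform $z$, the blocks of $R_k^Tu$ are independent. They have mean zero, because the entries of $\bar X$ sum to zero, and covariance at most $\mathbb 1/(n(b-1))$. Thus $\mathbb E\Phi^2\le1/(n(b-1))$, and Chebyshev's inequality gives (b).

(c) Let $I_j$ be the part of $I$ in layer $j$, and let $\beta_j$ be the corresponding part of $\beta$. Let $\sigma_j$ be the restriction of $\Pi(X_j)$ to the blocks $I_{j-1}$, and let $\tau_j$ be the restriction of $\Pi(Y_j)$ to $I_j$. The pairs $(\sigma_j,\tau_j)$ are independent and have uniform marginals. The event $z_I=\beta$ reads
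$$
\sigma_1=\beta_0,\qquad\sigma_{j+1}=\beta_j\tau_j\ \ (0<j<k),\qquad\tau_k=\beta_k^{-1}.
$$

Give each $\Sigma^{I_j}$ the uniform probability measure, and define
$$
(\mathcal M_jF)(\tau)=\mathbb E\big[F(\beta_{j-1}^{-1}\sigma_j)\mid\tau_j=\tau\big].
$$
Let $F_0$ and $F_k$ be the densities of the point masses at the identity of $\Sigma^{I_0}$ and at $\beta_k^{-1}\in\Sigma^{I_k}$. Summing over $\tau_1,\dots,\tau_{k-1}$ gives
$$
|\Sigma|^{|I|}\mu(z_I=\beta)=\langle F_k,\mathcal M_k\cdots\mathcal M_1F_0\rangle=\langle F',F\rangle ,
$$
where $F=\mathcal M_{k/2}\cdots\mathcal M_1F_0$ and $F'=\mathcal M_{k/2+1}^*\cdots\mathcal M_k^*F_k$. Both functions have mean one.

The variables $\sigma_j$ and $\tau_j$ are functions of Gaussian vectors whose cross-covariance is one of the submatrices above. By (B1) and conditional Jensen, both $\mathcal M_j$ and $\mathcal M_j^*$ are contractions from $L^{1+s}$ to $L^{1+4s}$. Starting at $s=2^{-k}$ and taking $k/2$ steps gives $\|F\|_{L^2},\|F'\|_{L^2}\le|\Sigma|^{d2^{-k}}$. Therefore
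$$
|\langle F',F\rangle-1|\le\|F-1\|_{L^2}\|F'-1\|_{L^2}\le|\Sigma|^{2d2^{-k}}-1\le0.01 .\qquad∎
$$

### 2. The record of a conventional protocol

For $x\in\{\pm1\}^{N_0}$ and $0<a\le1$, consider the signal
$$
B_x(t)=\frac a{\sqrt{N_0}}\sum_{j=1}^{N_0}x_j\cos2\pi jt .\tag{B2}
$$
Let $D$ be a record whose law depends on $x$. For uniform $x$, write $\ell_D(x)=2^{N_0}\Pr(x\mid D)$ for the posterior density and $I(x;D)$ for the mutual information in nats.

We say that a family $\mathcal L$ of nonnegative functions *describes* $D$ if, for every value of $D$, some positive multiple $\lambda$ of a member of $\mathcal L$ satisfies $0.99\,\ell_D\le\lambda\le\ell_D$.

**Lemma 4 (Short descriptions and little information).** *Let $T$ be sufficiently large and $N_0\le T^2$. There is a family $\mathcal L$, depending only on $N_0,a,T$, with $\log|\mathcal L|\le T^{13}$ and the following property. For every $\gamma\in[0,1]$ and every conventional protocol with integer interrogation time $1\le T_c\le T^4$, there is a record $D$ such that:*

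*(a) for every $x$, the protocol's output is within total variation distance $0.02$ of a fixed function of $D$;*

*(b) $\mathcal L$ describes $D$;*

*(c) $I(x;D)\le C\log T\cdot\min\big\{(aT_c)^{2/3},\ a\sqrt{T_c/\gamma}\big\}$.*

*Proof.* Pad the protocol so that its interrogation time is always exactly $T_c$. Treat its private randomness as a seed independent of $x$, so that all prepared states are pure. Absorb depolarization into the measurements.

(a) We replace the field by kicks at random times, as in randomized Hamiltonian simulation [18]. Parametrize the experiment by the accumulated interrogation time $s\in[0,T_c]$, and purify it. The signal Hamiltonian is $\frac12B_x(t)Z$, where the laboratory time $t$ is determined by $s$ and the stored outcomes. Call it $H(s)$ in the interaction picture. Note that $|B_x|\le T$ and $|B_x'|\le2\pi T^3$.

Let $m=T^8$ and $h=1/m$. Divide $[0,T_c]$ into $M\le T^{12}$ cells of length $h$, and choose an independent uniform point in each. Switch the field off, except for one kick $e^{-i\theta_jZ/2}$ at each chosen point. Here
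$$
j=\lfloor mt\rfloor\bmod m,\qquad\theta_j=hB_x(jh).
$$
In each cell, the true propagator and the mean kick both equal $\mathbb 1-i\int H(s)\,ds+O(h^2T^3)$. By independence, the mean final state is within $O(Mh^2T^3)=O(1/T)$ of the true final state $\psi$. Hence
$$
\mathbb E\|\psi_{\rm kick}-\psi\|^2=2-2\operatorname{Re}\langle\psi,\mathbb E\psi_{\rm kick}\rangle=O(1/T).
$$

In addition, depolarize each shot that contains a kick with probability $T^{-13}$. There are at most $M$ such shots, so this changes the output law by at most $1/T$. Let $D$ consist of the seed, the chosen points and all outcomes of this modified experiment. This proves (a).

(b) Shots without kicks do not depend on $x$. Thus $\ell_D(x)$ is proportional to a product of at most $M$ factors
$$
(1-p)\,\langle\psi_x|\omega|\psi_x\rangle+p/2,\qquad p\ge T^{-13}.
$$
Here $\omega$ is the observed POVM element normalized to unit trace, and $\psi_x$ is obtained by alternating kicks with single-qubit unitaries.

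The product is specified by the shot boundaries, the index $j$ of each kick, and $O(M)$ bounded real parameters. Rounding these parameters to precision $T^{-40}$ changes the product by a factor $1+O(M^2T^{13}T^{-40})=1+O(T^{-3})$, uniformly in $x$. Let $\mathcal L$ contain all rounded products. Then $\log|\mathcal L|=O(M\log T)\le T^{13}$.

(c) Condition on the seed and the chosen points. The modified experiment defines a law $P_\theta$ for every vector of kick angles $\theta\in\mathbb R^m$. For the signals (B2), discrete orthogonality gives $\|\theta\|^2=ha^2/2$.

We compare $P_\theta$ with a Gaussian mixture, as in online Bayesian prediction [19]. Let $0<\delta\le1$ and $\xi\sim\mathcal N(0,\delta^2h\,\mathbb 1)$. Data processing and the chain rule give
$$
\mathrm{KL}(P_\theta\,\|\,\mathbb E_\xi P_\xi)\le\frac{\|\theta\|^2}{2\delta^2h}+\mathbb E_\xi\,\mathrm{KL}(P_\theta\,\|\,P_{\theta+\xi}).\tag{B3}
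$$
The mixture does not depend on $x$, so the average of the left side over $x$ bounds $I(x;D)$.

Consider a shot of duration $\tau$ with $K$ kicks, of which $K_j$ have index $j$. Put $\tau'=Kh$. Then $|\tau'-\tau|\le2h$ and $K_j\le2(\tau+2)$. Let $\psi_\theta$ be the final pure state of the shot.

The function $F(\xi)=\operatorname{Re}\langle\psi_\theta,\psi_{\theta+\xi}\rangle$ satisfies $F(0)=1$ and $|\partial_j^2F|\le K_j^2/4$. The heat equation therefore gives
$$
\mathbb E_\xi\|\psi_{\theta+\xi}-\psi_\theta\|^2=2-2\,\mathbb E_\xi F\le\frac{\delta^2h}4\sum_jK_j^2\le\frac{\delta^2\tau'(\tau+2)}2 .
$$
The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between outcome laws is at most $2$, is at most the squared distance between the states, and is jointly convex. Including depolarization, its mean over $\xi$ is at most
$$
e^{-\gamma\tau}\min\{2,\ \delta^2\tau'(\tau+2)/2\}\le3\tau'\min\{\delta,\ \delta^2/\gamma\}.
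$$
For the first term we used $\tau+2\le\tau'+3$ and $\min\{2,\delta^2\tau'^2/2\}\le\delta\tau'$. For the second we used $e^{-\gamma\tau}(\tau+2)\le3/\gamma$.

If a likelihood ratio is at most $V$, relative entropy is at most $2+\log V$ times squared Hellinger distance [20]. Within one shot we have $V\le2T^{13}$. Apply the chain rule over shots to the last term of (B3). Under $P_\theta$ the history is independent of $\xi$, and the values $\tau'$ sum to $T_c$. Thus
$$
I(x;D)\le\frac{a^2}{4\delta^2}+C\,T_c\log T\cdot\min\{\delta,\ \delta^2/\gamma\}.
$$
Taking $\delta=(a^2/T_c)^{1/3}$, or $\delta=(\gamma a^2/T_c)^{1/4}$ when $\gamma>0$, proves (c). ∎

### 3. A random codebook

Let $N_0=Lr$, and split $x$ into $L$ words of $r$ bits. In this subsection, subscripts on $x$ refer to words. A *codebook* consists of maps $g_i:\{\pm1\}^r\to\Sigma$. It decodes $x$ to $g(x)=(g_1(x_1),\dots,g_L(x_L))$.

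**Lemma 5 (Lifting).** *Let $\mathcal L$ be a finite family, put $q=\log|\mathcal L|+4N_0$, and suppose that $2^{r/4}\ge600L|\Sigma|\sqrt q$. Let $\mu$ satisfy Lemma 3(c). Then there is a codebook with the following properties.*

*(a) For uniform $x$ and every $z$, $\Pr(g(x)=z)=(1\pm0.01)|\Sigma|^{-L}$.*

*(b) Let $\nu$ be the law of a uniform element of $g^{-1}(z)$, where $z\sim\mu$. Suppose that $\mathcal L$ describes $D$ and $I(x;D)+1\le dr/600$. Then the laws of $D$ under $x\sim\nu$ and under uniform $x$ are within total variation distance $0.06$.*

*Proof.* Call a set $Q$ *dense outside $I$* if $x_I$ is constant on $Q$ and
$$
\Pr_{x\in Q}(x_S=\alpha)\le2^{-r|S|/2}\quad\text{for all $\alpha$ and all $S$ disjoint from $I$.}
$$
Put $\Delta=dr/2$.

We first recall the density-restoring partition [13]. Suppose that a set $E$ has uniform measure at least $2^{-\Delta}$. Choose a maximal $I$ for which some $\alpha$ satisfies $\Pr_{x\in E}(x_I=\alpha)\ge2^{-r|I|/2}$. By maximality, $Q=\{x\in E:x_I=\alpha\}$ is dense outside $I$. Its measure lies between $2^{-\Delta-r|I|/2}$ and $2^{-r|I|}$, so $|I|\le d$. Removing $Q$ and repeating partitions any set into such pieces and a remainder of measure below $2^{-\Delta}$.

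Fix this partition for every superlevel set of every member of $\mathcal L$. Include also the whole cube, which is dense outside $\emptyset$. We obtain at most $2|\mathcal L|4^{N_0}$ pieces, all chosen before the codebook.

Now choose all values of all $g_i$ independently and uniformly. For $z\in\Sigma^L$, put $\varphi_i(\alpha)=|\Sigma|\mathbf 1_{g_i(\alpha)=z_i}-1$. These variables are independent, centered and bounded by $|\Sigma|$. Convex comparison with random signs and Khintchine's inequality give
$$
\Big\|\sum_\alpha c_\alpha\varphi_i(\alpha)\Big\|_{L^q}\le|\Sigma|\sqrt q\,\|c\| .
$$

Take a piece $Q$, dense outside $I$, and a nonempty $S$ disjoint from $I$. Apply the last bound to one $i\in S$ at a time, using Minkowski's inequality between steps. This gives
$$
\Big\|\mathbb E_{x\in Q}\prod_{i\in S}\varphi_i(x_i)\Big\|_{L^q}\le(|\Sigma|\sqrt q)^{|S|}\Big(\sum_\alpha\Pr_{x\in Q}(x_S=\alpha)^2\Big)^{1/2}\le(600L)^{-|S|}.
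$$
By Markov's inequality, this average exceeds $(200L)^{-|S|}$ in magnitude with probability at most $e^{-q}$. There are at most $2|\mathcal L|16^{N_0}<e^q$ triples $(Q,z,S)$, so some codebook avoids all these events. Fix one.

Expanding $\prod_{i\notin I}(1+\varphi_i)$ shows that every piece and every $z$ satisfy
$$
\Pr_{x\in Q}\big(g_i(x_i)=z_i\text{ for all }i\notin I\big)=(1\pm0.01)\,|\Sigma|^{-(L-|I|)}.
$$
For the whole cube this is (a). For any other piece, let $\beta$ be the constant value of $g(x)_I$ on $Q$. Lemma 3(c) gives
$$
\nu(Q)=\sum_z\mu(z)\frac{|Q\cap g^{-1}(z)|}{|g^{-1}(z)|}\ge\frac{0.99}{1.01}\,\frac{|Q|}{2^{N_0}}\,|\Sigma|^{|I|}\mu(z_I=\beta)\ge0.97\,\frac{|Q|}{2^{N_0}} .\tag{B4}
$$

Fix a value of $D$ and its approximant $\lambda$. Below, $\Pr_x$ and $\mathbb E_x$ refer to uniform $x$. Write $\lambda=\int_0^\infty\mathbf 1_{\lambda>t}\,dt$, and apply (B4) to the pieces of each superlevel set. The remainders have total weight at most
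$$
\int_0^\infty\min\{2^{-\Delta},\Pr\nolimits_x(\lambda>t)\}\,dt\le2^{-\Delta/2}+\varepsilon_D,\qquad\varepsilon_D=\mathbb E_x\big[\ell_D\mathbf 1_{\ell_D>2^{\Delta/2}}\big].
$$
Since $\mathbb E_x\lambda\ge0.99$, it follows that
$$
\mathbb E_{x\sim\nu}\,\ell_D(x)\ge0.96-2^{-\Delta/2}-\varepsilon_D .
$$

By Bayes' rule, the left side is the likelihood ratio between the two laws of $D$. Their total variation distance is therefore at most $0.04+2^{-\Delta/2}+\mathbb E_D\varepsilon_D$, where $D$ has its law under uniform $x$.

Finally, $I(x;D)=\mathbb E_D\mathbb E_x[\ell_D\log\ell_D]$ and $t\log t\ge-1$. Hence
$$
\mathbb E_D\varepsilon_D\le\frac{I(x;D)+1}{(\Delta/2)\log2}<0.01 .
$$
The hypothesis also forces $\Delta\ge300$, which completes the proof. ∎

### 4. Proof of Theorem 2

**Parameters.** With $C_1$ a large constant, set
$$
k=4\lceil\log_2T\rceil,\qquad b=\lceil C_0k^4\rceil,\qquad r=\lceil C_1b\log b\rceil,\qquad W=(k+1)r .
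$$
All four are polylogarithmic in $T$. Then set
$$
n=\Big\lfloor\frac1W\min\Big\{N,\frac{T^2}{100W^2}\Big\}\Big\rfloor,\qquad N_0=nW,\qquad a=\frac{10W\sqrt{N_0}}T\le1 .
$$
Suppose first that $n\ge400$. For large $T$, the hypotheses of Lemmas 3–5 hold. Take $U$ and $\mu$ from Lemma 3, the family $\mathcal L$ from Lemma 4, and the codebook $g$ from Lemma 5. None of these depends on a protocol or on $\gamma$.

**The task.** Given a signal of the form (B2), decide whether $\Phi(g(x))\ge0.99$ or $|\Phi(g(x))|\le0.1$.

**Quantum computational protocol.** Apply a suitably attenuated modulation $\cos2\pi jt$ for $\lceil\pi\sqrt{N_0}/a\rceil$ periods. This implements $e^{-i\pi x_jZ/4}$ on the sensor, where $x_j$ is the sign of tone $j$. The two possible images of $|+\rangle$ are orthogonal, so a fixed unitary maps them to $|x_j\rangle$. When the memory controls the pulses, the index $j$ may be in superposition. Reversing the modulation gives the inverse operation.

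Prepare $u$ in a register $\mathbb C^n\otimes\mathbb C^b$. To apply one layer of permutations, read the $r$-bit word selected by the block index, apply the permutation that the codebook assigns to it, and erase the word by the inverse reads. Alternate the $k+1$ layers with $U$. Accept if a final projection onto $u$ succeeds.

The acceptance probability is $\Phi(g(x))^2$, up to negligible synthesis error, so the error is below $1/20$. The memory has $O(r+\log nb)$ qubits. The wall-clock time is $2W\lceil\pi T/(10W)\rceil\le T$.

**Conventional protocols.** Suppose that a protocol solves the task with interrogation time $T_c$, rounded up to an integer. If $T_c>T^4$, the claimed bound already holds, so assume otherwise.

By Lemma 3(a), the protocol accepts with probability at least $0.66$ under $\nu$. By Lemmas 3(b) and 5(a), it accepts with probability at most $0.35$ under uniform $x$. The two laws of the record $D$ from Lemma 4 thus have total variation distance at least $0.27$. Lemma 5(b) forces $I(x;D)+1>dr/600$, and hence $I(x;D)\ge cnr$.

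Since $r\ge\log T$, Lemma 4(c) gives
$$
\min\big\{(aT_c)^{2/3},\ a\sqrt{T_c/\gamma}\big\}\ge cn .
$$
Substituting $a=10W^{3/2}\sqrt n/T$ and $n\ge\min\{N,T^2\}/(200W^3)$, we obtain
$$
T_c\ge c\max\Big\{\frac{n^{3/2}}a,\ \frac{\gamma n^2}{a^2}\Big\}\ge\frac{c}{W^6}\min\{T^2,N\}\,(T+\gamma T^2).
$$

**Few frequencies.** If $n<400$, then $N<400W$ for large $T$. Use (B2) with $N_0=1$ and $a=\pi/T$, and ask for the single sign $x$. One read of duration $T$ determines it.

For a conventional protocol with error at most $1/3$, Fano's inequality and Lemma 4(a) give $I(x;D)\ge c$. Lemma 4(c) then gives $T_c\ge c(T+\gamma T^2)/\log^2T$. Since $N$ is polylogarithmic in $T$, this is the claimed bound. ∎
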